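# Canonicity without Replacement

Claude

*Autonomous unpublished manuscript*

> *Le mieux est l'ennemi du bien.*
>
> —Voltaire (La Bégueule, 1772)

**Abstract**

Fair and clean derivations are known to reach the canonical presentation when normal-form proofs are unique and a better subproof always makes a better proof. We extend this theorem to orderings that lack the second property, using a bottom-up notion of normal form. For proof trees, we require only that the proof ordering and the subproof relation be jointly well-founded. Derivations of length $\omega$ suffice under a finiteness condition that includes the known case. Otherwise, transfinite lengths can be necessary.

## 1 Introduction

Dershowitz [2003, Theorem 3] proved that a good, fair and clean derivation has a canonical limit, provided minimal proofs are unique. The proof depends on the *Replacement* postulate: exchanging a subproof for a smaller one makes the whole proof smaller. The later development of the theory [Dershowitz and Kirchner, 2006; Bonacina and Dershowitz, 2007] keeps this postulate. Yet it fails even for proof length, when a lemma that is used twice is paid for once.

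We remove Replacement and keep two of its consequences. The first is that the proof ordering and the subproof relation have a well-founded union. This lets us define *stable* proofs, the best among those built from stable parts. The second is that every theorem has a stable proof; for proof trees, it follows from the first. We define canonicity, goodness, fairness and cleanliness in terms of stable proofs, and show that all four have their old meanings under Replacement. Without it, proofs may get worse during a derivation, and a deleted formula may be needed again.

Our main result, Theorem 1, counts *fragile* proofs, those that can be displaced without being improved. Suppose that normal forms are unique and that each proof has fewer than $\kappa$ fragile proofs below it, for an infinite regular cardinal $\kappa$. Then a good derivation of length $\kappa$ has a canonical limit iff it is fair and clean. Such a $\kappa$ always exists. The earlier theorem is the case in which $\kappa=\omega$ and Replacement excludes fragile proofs altogether. For each successor cardinal $\kappa$, an example shows that no shorter limit length suffices.

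We also treat *exhaustive* derivations, in which every canonical formula keeps recurring. These need no uniqueness assumption. For finite presentations of a countable theory, we determine exactly when all clean exhaustive derivations of length $\omega$ reach the canonical presentation.

## 2 Proof Systems

We use the notation of [Dershowitz, 2003]. Each proof $p\in\mathbb P$ has a finite set $\Gamma p\subseteq\mathbb A$ of assumptions and a conclusion $\Delta p\in\mathbb A$. A *presentation* is a set of formulæ. A proof $p$ is *available* in a presentation $B$ if $\Gamma p\subseteq B$. We write $\Pi B$ for the set of these proofs and $B^*:=\Delta\Pi B$ for the set of theorems of $B$.

Proofs carry two well-founded partial orderings: the subproof relation $\trianglerighteq$, and the proof ordering $\geq$, which compares only proofs of the same formula. The $>$-minimal elements of a set $P$ form the set $\mu P$. Each formula $a$ has a *trivial* proof $\widehat a$, with sole assumption $a$, conclusion $a$, and no proper subproofs. We retain the postulates

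$$B^{**}=B^* \tag{1}$$
$$a\in\Gamma p\ \Rightarrow\ p\trianglerighteq\widehat a \tag{2}$$
$$p\trianglerighteq q\ \Rightarrow\ \Gamma p\supseteq\Gamma q \tag{3}$$

They hold in any *tree system*, whose proofs are all the finite trees built from trivial proofs by a given set of inferences, and whose subproofs are subtrees. In examples, $b/c$ is an inference of $c$ from $b$, and $q/c$ is the result of applying it to a proof $q$ of $b$.

The postulate that we do *not* assume is Replacement:

$$p\triangleright q>r\ \Rightarrow\ \exists v\in\Pi(\Gamma p\cup\Gamma r).\ p>v\triangleright r \tag{R}$$

This is the form in [Bonacina and Dershowitz, 2007]; the restriction on the assumptions of $v$ is tacit in [Dershowitz, 2003]. Both papers observe that (R) implies:

$$\succ\ :=\ (>\cup\,\triangleright)^+\ \text{ is well-founded.} \tag{W}$$

We assume (W) throughout, except in Proposition 6, and say that $q$ is *below* $p$ when $q\prec p$. Property (W) holds, for instance, whenever proofs are compared by an ordinal-valued cost that is strictly smaller on proper subproofs.

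## 3 Canonical Systems

**Definition 1 (Stability)** *The set $\sigma B$ of proofs* stable *in $B$ is the set $S$ such that, for all proofs $p$,*

$$p\in S\ \Leftrightarrow\ p\in\Pi B\ \wedge\ (\forall q\triangleleft p.\ q\in S)\ \wedge\ (\forall q<p.\ q\notin S) \tag{4}$$

The right side refers to $S$ only below $p$, so (4) has exactly one solution by (W).

**Definition 2 (Canonicity)** *The* normal *proofs of $A$ are those in $\sigma A^*$. The* canonical presentation *of $A$ and the* redundant *formulæ of $B$ are*

$$A^\sharp:=\Gamma\sigma A^*\qquad\qquad \rho B:=B\setminus\Gamma\sigma B$$

*A presentation $B$ is* reduced *if $\rho B=\emptyset$, and* complete *if each of its theorems has a normal proof available in $B$.* Normal proofs are unique *if no theorem has two of them.*

Normal proofs are unique whenever $>$ is total on the proofs of each formula.

**Lemma 1** *For all presentations $B,B'$:*

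*(a) A formula $a\in B$ is redundant iff $\widehat a\notin\sigma B$, iff some $q<\widehat a$ is stable in $B$.*

*(b) If $B\setminus\rho B\subseteq B'\subseteq B$, then $\sigma B'=\sigma B$. In particular, $B\setminus\rho B$ is reduced.*

*(c) If $B$ and $B'$ contain the same formulæ $b$ with $\widehat b\preceq p$, then $p\in\sigma B$ iff $p\in\sigma B'$.*

**Proof.** Part (a) follows from (2) and (4). For (b), we have $\sigma B\subseteq\Pi B'\subseteq\Pi B$, so $\sigma B$ solves (4) for $B'$. Part (c) is by induction on $\succ$: by (2), $p$ is available in both presentations or in neither, and the other conditions in (4) concern proofs below $p$. ∎

**Proposition 1** *If $\mu\Pi B$ is closed under subproofs, then $\sigma B=\mu\Pi B$. Under (R) this holds for every $B$, and Definition 2 agrees with the definitions in [Dershowitz, 2003].*

**Proof.** Put $S=\mu\Pi B$ in (4). A minimal proof satisfies the right side, by hypothesis. An available proof that is not minimal exceeds a minimal one, so it does not.

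Under (R), a smaller available proof for a subproof of $p\in\Pi B$ gives a smaller available proof for $p$. So the hypothesis holds, and stable means minimal. Only redundancy remains to be compared. The original definition calls $a\in B$ redundant when every proof in $\Pi B$ is $\geq$ some proof in $\Pi(B\setminus\{a\})$. This holds exactly when no minimal proof uses $a$. ∎

Our second postulate is the existence of stable proofs:

$$\Delta\sigma B=B^*\quad\text{for all }B \tag{E}$$

**Proposition 2** *Postulate (E) follows from (R). It also holds in every tree system satisfying (W).*

**Proof.** The first claim follows from Proposition 1. For the second, use induction on a tree $p\in\Pi B$. Replace each immediate subtree by a stable proof of the same formula. All proper subproofs of the resulting tree $v\in\Pi B$ are stable. By (4), either $v$ or a smaller proof is stable. ∎

## 4 Derivations

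**Definition 3 (Goodness)** *Let $\lambda$ be a limit ordinal. A* derivation *of length $\lambda$ from $A$ is a sequence $(E_\beta)_{\beta\leq\lambda}$ with $E_0=A$ and, at each limit ordinal $\delta\leq\lambda$,*

$$E_\delta=\bigcup_{\beta<\delta}\ \bigcap_{\beta\leq\gamma<\delta}E_\gamma$$

*Its* limit *is $E_\lambda$. Put $J_\beta:=E_\beta\cup E_{\beta+1}$. The derivation is* good *if, for all $\beta<\lambda$,*

$$E_{\beta+1}\subseteq E_\beta^*\qquad\text{and}\qquad E_\beta\setminus E_{\beta+1}\subseteq\rho J_\beta$$

Thus a step adds some theorems and deletes some formulæ that are then redundant. All derivations below are good, and "normal" refers to the initial presentation $A$. By Lemma 1(b),

$$\sigma J_\beta=\sigma E_{\beta+1} \tag{5}$$

A property holds *eventually* if it holds at all stages in some interval $[\beta,\lambda)$ with $\beta<\lambda$. Since $\Gamma p$ is finite, $p$ is available in $E_\lambda$ iff it is eventually available.

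**Lemma 2** *Every stage of a derivation from $A$ has theory $A^*$.*

**Proof.** By induction and (1), $E_\beta\subseteq A^*$. Conversely, fix $\beta$. We show that each $a\in\bigcup_{\gamma\leq\beta}E_\gamma$ lies in $E_\beta^*$, by $\succ$-induction on $\widehat a$. Suppose $a\in E_\gamma\setminus E_\beta$. The first stage after $\gamma$ that lacks $a$ is a successor $\delta+1\leq\beta$. By goodness, Lemma 1(a) and (5), some $q<\widehat a$ is available in $E_{\delta+1}$. Each $b\in\Gamma q$ has $\widehat b\prec\widehat a$, so $b\in E_\beta^*$. Hence $a\in E_\beta^{**}=E_\beta^*$. ∎

A proof in $\Pi A^*$ is *critical* if it is not normal, although all its proper subproofs are. By (4), every critical proof exceeds a normal one.

**Definition 4 (Fairness)** *A critical proof $p$ is* pending *at a stage if it is stable there and no normal proof smaller than $p$ is available there. A derivation is* fair *if no critical proof is eventually pending. It is* clean *if no formula is eventually redundant.*

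**Proposition 3** *Assume (R), and let $\lambda=\omega$. Then goodness, and for good derivations fairness and cleanliness, are equivalent to the notions in [Dershowitz, 2003].*

**Proof.** Originally, goodness requires that $E_i^*=E_{i+1}^*$ and that every proof in $\Pi E_i$ be $\geq$ one in $\Pi E_{i+1}$. This follows from Lemma 2, (5) and Proposition 1. Conversely, the original condition gives each deleted $a$ a proof in $\Pi E_{i+1}$ smaller than $\widehat a$, so $a\in\rho J_i$.

Let $E_*=\bigcup_iE_i$. If $q\in\mu\Pi E_*$ and $a\in\Gamma q$, then $\widehat a\in\mu\Pi E_*$, so $a$ is never deleted. Hence $q$ is eventually available. It follows that a proof in $\Pi E_\omega$ is eventually stable if it is minimal in $\Pi E_*$, and eventually unstable otherwise.

A critical proof is therefore eventually pending iff it lies in $\Pi E_\omega$ and has no smaller proof in $\Pi E_*$. Likewise, a formula is eventually redundant iff it lies in $E_\omega\cap\rho E_*$. These are the two situations that the original definitions forbid. ∎

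Without (R), a proof may become unstable because one of its parts is improved, and its successor may be worse.

**Definition 5 (Fragility)** *A proof $q\in\Pi A^*$ is* fragile *if it is not normal and there is a $B$, with $\Gamma q\subseteq B\subseteq A^*$, in which no $q'\leq q$ is stable. The presentation $A$ is $\kappa$-*bounded *if every proof in $\Pi A^*$ has fewer than $\kappa$ fragile proofs below it.*

Under (R) there are no fragile proofs, by Proposition 1. In any case, $A$ is $\kappa$-bounded for all $\kappa>|\Pi A^*|$.

In a derivation of length $\lambda$, call $p\in\Pi A^*$ *shielded from* stage $\beta$ if no fragile proof below $p$ is stable at any stage in $[\beta,\lambda]$.

**Lemma 3** *Let $p$ be shielded from $\beta$.*

*(a) A normal proof $r\preceq p$ is stable in every $E_\gamma$ or $J_\gamma$, with $\gamma\geq\beta$, in which it is available.*

*(b) If $q\prec p$ is stable at a stage $\gamma\geq\beta$, then at each stage in $[\gamma,\lambda]$ some $q'\leq q$ is stable.*

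**Proof.** (a) Suppose $r$ is available but unstable in such a presentation $B$. Take a $\triangleright$-minimal subproof $s\trianglelefteq r$ outside $\sigma B$. By (3) and (4), some $t<s$ is stable in $B$. As $s$ is normal, no normal proof is $\leq t$. So $t$ is fragile, as witnessed by $A^*$. But $t\prec p$, and by (5) it is stable at stage $\gamma$ or $\gamma+1$. This contradicts shielding.

(b) We construct a non-increasing sequence $q_\delta\in\sigma E_\delta$, starting with $q_\gamma=q$. Each term is below $p$ and is stable at a stage $\geq\beta$, so it is not fragile. Therefore, whenever a term is available in $E_\delta$ or $J_\delta$ with $\delta\geq\beta$, some proof less than or equal to it is stable there. For a normal term this is (a); for any other it is Definition 5.

To obtain $q_{\delta+1}$, apply this observation to $q_\delta$ and $J_\delta$, and use (5). Below a limit ordinal $\delta$, the sequence is constant from some point on, because $>$ is well-founded. Its final value is then available in $E_\delta$, and the observation yields $q_\delta$. ∎

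**Lemma 4** *Let $\kappa$ be an infinite regular cardinal and let $A$ be $\kappa$-bounded. In a fair derivation of length $\kappa$ from $A$, each non-normal $p\in\Pi A^*$ is unstable throughout some interval $[\beta,\kappa]$ with $\beta<\kappa$. Moreover, every proof in $\Pi A^*$ is shielded from some stage before $\kappa$.*

**Proof.** We prove both claims for $p$ by induction on $\succ$. The first claim holds for the fragile proofs below $p$, and there are fewer than $\kappa$ of them. By regularity, $p$ is shielded from some $\beta<\kappa$.

Now let $p$ be non-normal. If it has a non-normal proper subproof, the claim follows by induction, since subproofs of stable proofs are stable. So let $p$ be critical.

If some $q<p$ is stable at a stage $\gamma\in[\beta,\kappa)$, then Lemma 3(b) makes $p$ unstable throughout $[\gamma,\kappa]$. If $p$ is unavailable throughout $[\beta,\kappa)$, then it is unavailable at $\kappa$ too. In both cases we are done.

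Suppose neither case applies, and let $p$ be available at $\gamma\in[\beta,\kappa)$. Consider any $E_\delta$ or $J_\delta$, with $\gamma\leq\delta<\kappa$, in which $p$ is available. The proper subproofs of $p$ are stable there, by Lemma 3(a). No smaller proof is stable there, by our supposition and (5). So $p$ is stable there.

It follows by induction that $p\in\sigma E_\delta$ for all $\delta\in[\gamma,\kappa)$. Indeed, if $p\in\sigma E_\delta$, then $p$ is available in $J_\delta$, whence $p\in\sigma J_\delta=\sigma E_{\delta+1}$; and at a limit ordinal its assumptions persist. By fairness, some normal $r<p$ is available at a stage in $[\gamma,\kappa)$. By Lemma 3(a) it is stable there, contrary to the supposition. ∎

These lemmata give the main result.

**Theorem 1** *Assume (W) and (E). Let $\kappa$ be an infinite regular cardinal, let $A$ be $\kappa$-bounded, and consider a good derivation of length $\kappa$ from $A$.*

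*(a) If it is fair, its limit is complete.*

*(b) If it is fair and clean, its limit is also reduced and contained in $A^\sharp$.*

*(c) If normal proofs are unique, its limit is $A^\sharp$ iff it is fair and clean.*

**Proof.** (a) By Lemma 4, every proof in $\sigma E_\kappa$ is normal. By Lemma 2 and (E), every theorem of $A$ has such a proof.

Note also that Lemmata 4 and 3(a) give, for a fair derivation:

$$\text{every normal proof available in }E_\kappa\text{ is eventually stable.} \tag{6}$$

(b) Suppose $a\in\rho E_\kappa$. Some $r<\widehat a$ is stable in $E_\kappa$, and hence normal. By (6), $r$ is eventually stable, so $a$ is eventually redundant. This contradicts cleanliness. Thus $E_\kappa=\Gamma\sigma E_\kappa\subseteq A^\sharp$.

(c) Let the derivation be fair and clean. By (a) and uniqueness, every normal proof is available in $E_\kappa$. So $A^\sharp\subseteq E_\kappa$, and (b) gives equality.

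Conversely, let $E_\kappa=A^\sharp$. Every critical proof exceeds a normal proof, which is eventually available, so the derivation is fair. An eventually redundant formula $a$ would belong to $E_\kappa=A^\sharp$. But then $\widehat a$ would be normal, and eventually stable by (6). So the derivation is clean. ∎

By Propositions 1–3, Theorem 3 of [Dershowitz, 2003] is a special case with $\kappa=\omega$. The following case has no monotonicity requirement.

**Corollary 1** *List the proofs of a tree system as $p_0,p_1,\dots$, without repetition and with each tree after its proper subtrees. Order the proofs of each formula by position. Then a good derivation of length $\omega$ from $A$ has limit $A^\sharp$ iff it is fair and clean. If the list is computable and $A$ is finite, there is a computable such derivation.*

**Proof.** Each proof has finitely many proofs below it, so (W) holds and $A$ is $\omega$-bounded. Normal proofs are unique, and (E) holds by Proposition 2. So Theorem 1 applies.

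If the list is computable, (4) decides stability in any finite presentation. In round $i$, first add the conclusions of those $p_0,\dots,p_i$ that are available in $A$, and then delete all redundant formulæ. Each normal proof is available infinitely often, and infinitely many stages are reduced. So this derivation is fair and clean. ∎

## 5 Exhaustive Derivations

This section uses neither (E) nor uniqueness of normal proofs.

**Definition 6** *A derivation from $A$ is* exhaustive *if, for each limit ordinal $\delta$ up to and including its length, every formula of $A^\sharp$ occurs at cofinally many stages before $\delta$.*

One can achieve this without knowing $A^\sharp$, by deriving every theorem again and again.

Say that $B\subseteq A^*$ *judges $c$ correctly* if $c\in B$ and $(c\in\rho B\Leftrightarrow c\notin A^\sharp)$. The *height* of a theorem $c$ is

$$h(c):=\sup\{h(b)+1: b\in A^*,\ \widehat b\prec\widehat c\,\}$$

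**Theorem 2** *Assume (W), and let $\theta>0$ exceed the heights of all theorems of $A$. Every good, clean, exhaustive derivation of length $\omega\cdot\theta$ from $A$ has limit $A^\sharp$.*

**Proof.** Suppose $B\subseteq A^*$ contains $c$ and every $b\in A^\sharp$ with $\widehat b\prec\widehat c$. By Lemma 1(b), $\sigma(B\cup A^\sharp)=\sigma A^*$. By Lemma 1(c), $B$ therefore judges $c$ correctly.

We show by induction on height that each $c\in A^\sharp$ is present from some stage before $\omega\cdot(h(c)+1)$ onward. From stage $\omega\cdot h(c)$ on, all $b\in A^\sharp$ with $\widehat b\prec\widehat c$ are present. So $c$ is redundant in no $J_\beta$ with $\beta\geq\omega\cdot h(c)$, and can no longer be deleted. By exhaustiveness it appears within finitely many further steps.

If $c\notin A^\sharp$, then from stage $\omega\cdot h(c)<\omega\cdot\theta$ on, $c$ is redundant whenever it is present. Cleanliness keeps it out of the limit. ∎

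We now determine when $\omega$ steps are enough.

**Definition 7** *A theorem $c$ of $A$ is* anchored *if there is a finite $F\subseteq A^*$ such that every finite $B$ with $F\subseteq B\subseteq A^*$ judges $c$ correctly.*

An anchor $F$ may contain formulæ that a clean derivation has to delete. The next lemma eliminates these.

**Lemma 5** *Suppose all theorems of $A$ are anchored. Then each theorem $c$ has an anchor $G_c\cup\{c\}$, where $G_c$ is a finite set of formulæ $b\in A^\sharp$ with $\widehat b\prec\widehat c$.*

**Proof.** Use induction on $\widehat c$. Take an anchor $F$ of $c$, let $F'=\{b\in F:\widehat b\prec\widehat c\,\}$, and put

$$G_c:=(F'\cap A^\sharp)\ \cup\bigcup_{b\in F'\setminus A^\sharp}G_b$$

Let $B$ be finite, with $G_c\cup\{c\}\subseteq B\subseteq A^*$. Then $B\cup F$ judges $c$ correctly. By Lemma 1(c), so does $B':=B\cup F'$. Each $b\in B'\setminus B$ lies in $F'\setminus A^\sharp$, and $G_b\cup\{b\}\subseteq B'$, so $b\in\rho B'$. By Lemma 1(b), $\sigma B=\sigma B'$. Hence $B$ judges $c$ correctly. ∎

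**Theorem 3** *Assume (W), and let $A$ be finite and $A^*$ countable. The following are equivalent:*

*(i) Every good, clean, exhaustive derivation of length $\omega$ from $A$, with $E_i$ finite for all $i<\omega$, has limit $A^\sharp$.*

*(ii) Every theorem of $A$ is anchored.*

**Proof.** Assume (ii). We show that each $c\in A^\sharp$ persists, by induction on $\widehat c$. By the induction hypothesis, the finite set $G_c$ is present from some stage on. From then on $c$ is redundant in no $J_i$, so it stays after its next occurrence. If instead $c\in E_\omega\setminus A^\sharp$, then $G_c\cup\{c\}$ is eventually present. So $c$ is eventually redundant, contrary to cleanliness.

Now suppose $c$ is not anchored. Enumerate $A^*$ as $c_0,c_1,\dots$, allowing repetitions. Given $E_{2i}$, choose a finite $E_{2i+1}\subseteq A^*$ that contains $E_{2i}\cup\{c,c_0,\dots,c_i\}$ and does not judge $c$ correctly. Put $E_{2i+2}=E_{2i+1}\setminus\rho E_{2i+1}$. Good steps preserve the theory (Lemma 2), so inductively all these steps are good. The derivation is exhaustive, and it is clean because each $E_{2i+2}$ is reduced. If $c\in A^\sharp$, then $c$ is deleted in every round. If $c\notin A^\sharp$, then $c$ is never deleted. Either way, $E_\omega\neq A^\sharp$. ∎

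**Corollary 2** *Under the assumptions of Theorem 3, suppose that $\mu\Pi A^*$ is closed under subproofs. Then every derivation as in (i) has limit $\Gamma\mu\Pi A^*$, the canonical presentation as originally defined.*

**Proof.** By Proposition 1, the normal proofs are the minimal ones. All their subproofs are minimal in $\Pi A^*$, so they are stable in any $B\subseteq A^*$ in which they are available. Thus $\{c\}$ anchors $c\in A^\sharp$. Any other theorem $c$ has a normal proof $r<\widehat c$, and is anchored by $\Gamma r\cup\{c\}$. ∎

## 6 Variations

The first two examples explain why fairness and goodness had to be restated. In both, the normal proofs are the minimal ones, so $A^\sharp$ has its original meaning. The remaining examples limit possible improvements.

**Sharing.** Take the tree system with inferences $e/x$ and $e/y$, and an inference of $d$ from $x$ and $y$. Each inference costs 1, the assumptions $e,x,y$ cost 5 each, and the assumption $d$ costs 6. Order proofs by total cost, charging for a repeated subproof once. The unique minimal proofs are the four trivial ones. The proof $p$ of $d$ from $\widehat x$ and $\widehat y$ costs 11. The proof $q$ of $d$ from the worse subproofs $\widehat e/x$ and $\widehat e/y$ costs only 8.

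The constant derivation $E_i=\{e,x,y\}$ is good, fair and clean in the original sense: its critical proofs $\widehat e/x$, $\widehat e/y$ and $p$ have the smaller available proofs $\widehat x$, $\widehat y$ and $q$. Yet the limit lacks $d$. So the original theorem becomes false if (R) is simply weakened to (W). Under Definition 4 the derivation is unfair, since $q$ is unstable and $p$ remains pending.

**Deletion.** Take the inferences $z/a$, $z/b_n$, $a/c_n$ and $b_n/c_n$, for $n<\omega$. Let $\widehat z/a<\widehat a$ and $\widehat{b_n}<\widehat z/b_n$. Order the five proofs of $c_n$ totally, with $\widehat{b_n}/c_n$ least and $\widehat a/c_n$ next. For $A=\{z,a\}$ we get $A^\sharp=\{z,b_0,b_1,\dots\}$.

If proofs may never get worse, then for every $n$ each stage contains $a$ or $b_n$. Finite presentations must then keep $a$ forever, and cannot converge to $A^\sharp$ in $\omega$ steps. With Definition 3 they can, by Corollary 2.

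**Length.** Theorem 1 always applies with $\kappa=\omega_1$ to countable systems satisfying (W) and (E). No countable length works for all of them.

**Proposition 4** *For each infinite cardinal $\nu$, there are a tree system with $\nu$ proofs, satisfying (W) and having unique normal proofs, and a finite presentation $A$ with the following property. For every limit ordinal $\lambda<\nu^+$, some good, fair and clean derivation of length $\lambda$ from $A$ has a limit other than $A^\sharp$.*

**Proof.** Take the inferences $z/a$, $a/w_i$, $w_i/b_i$ and $b_i/a$, for $i<\nu$. Well-order all trees in the following consecutive groups:

$$\widehat z;\qquad \widehat{w_i};\qquad \widehat{w_i}/b_i;\qquad \widehat{b_i};\qquad \widehat{b_i}/a;\qquad \widehat a;\qquad\text{all others, by size.}$$

Each tree comes after its proper subtrees. Restricting this order to proofs of the same formula gives (W) and uniqueness. For $A=\{z\}$, the normal proofs are $\widehat z$, $\widehat{w_i}$, $\widehat{w_i}/b_i$ and $\widehat a$. In particular, $a\in A^\sharp$.

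Choose an injection $i:\lambda\to\nu$ and put $W_\beta=\{z\}\cup\{w_{i(\gamma)}:\gamma<\beta\}$. For each $\beta<\lambda$ in turn, perform the steps

$$W_\beta\ \rightsquigarrow\ W_\beta\cup\{a\}\ \rightsquigarrow\ W_\beta\cup\{b_{i(\beta)}\}\ \rightsquigarrow\ W_{\beta+1}$$

The total length is $3\cdot\lambda=\lambda$, and each limit stage $\delta$ is $W_\delta$. Write $i$ for $i(\beta)$. The second step is good because $w_i$ is absent, so that $\widehat{b_i}$ and $\widehat{b_i}/a$ are stable. The third is good because $\widehat{w_i}/b_i$ becomes stable.

Each $W_\beta$ is reduced, so the derivation is clean. The critical proofs are $\widehat{b_i}$, $\widehat a/w_i$, $\widehat z/a$ and $(\widehat{w_i}/b_i)/a$. The first two kinds are unavailable in every $W_\beta$. The last two exceed the normal proof $\widehat a$, which is available in every round. So the derivation is fair. But $a\notin W_\lambda$. ∎

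**Truth.** No other definition of fairness would give an effective procedure of length $\omega$ for all systems satisfying (W).

**Proposition 5** *There is a tree system satisfying (W), with decidable inferences, a decidable proof ordering and unique normal proofs, in which a finite $A$ has a non-arithmetical $A^\sharp$. Hence no computable derivation of length $\omega$ has limit $A^\sharp$.*

**Proof.** Write the sentences of arithmetic using equations, "neither … nor", and "for no $x$". The *options* of a compound sentence are its two components or its numerical instances. A false equation has the single option $0=0$, and a true equation has none. The option relation is decidable and well-founded, and a sentence is true iff none of its options is.

Add a formula $z$, and take the inferences $z/\varphi$ and $\psi/\varphi$, for each sentence $\varphi$ and each of its options $\psi$. Order the proofs of $\varphi$ by putting the proofs $\widehat\psi/\varphi$ first, then $\widehat\varphi$, then the rest, using Gödel numbers within groups. Passing to an immediate subtree changes the conclusion to an option or to $z$, so (W) holds.

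Let $A=\{z\}$. If $\widehat\psi$ is normal for some option $\psi$ of $\varphi$, then the first corresponding proof $\widehat\psi/\varphi$ is normal, and $\widehat\varphi$ is not. Otherwise $\widehat\varphi$ is normal. By induction, $A^\sharp$ consists of $z$ and the true sentences. This set is not arithmetical, by Tarski's theorem, whereas the limit of a computable derivation of length $\omega$ is $\Sigma^0_2$. ∎

**Cycles.** Finally, (W) is necessary if stable proofs are to be well defined for an ordering and all its suborderings.

**Proposition 6** *Suppose each proof has finitely many subproofs. Then (W) holds iff, for every partial ordering contained in $>$, equation (4) with $B=\mathbb A$ has exactly one solution.*

**Proof.** Suborderings inherit (W), which gives one direction. For the other, form a digraph whose nodes are the pairs $(p,q)$ with $p>q$, with an edge $(p,q)\to(p',q')$ when $q\trianglerighteq p'$. If (W) fails, this digraph has an infinite walk.

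Let $M$ be a set of nodes in which no second component is also a first component. Then $M$ is itself a subordering of $>$. A *kernel* of $M$ is a set $K\subseteq M$ that contains exactly those nodes of $M$ with no edge into $K$. Solutions of (4) for the ordering $M$ correspond bijectively to kernels. A solution $S$ gives the kernel $\{(p,q)\in M:q\in S\}$. Inversely, a kernel $K$ gives the set of proofs none of whose subproofs is a first component in $K$. It therefore suffices to find such an $M$ that induces a cycle or an infinite path, since these have either no kernel or two.

If the digraph has a cycle, take a shortest one. It has no chords. An equality $q=p'$ between components of its nodes would let us merge consecutive nodes $(p,q),(p',q')$ into $(p,q')$, giving a shorter cycle. So this cycle serves as $M$.

Otherwise, the first components along the infinite walk are distinct, so each node has edges to only finitely many nodes of the walk. Always jumping to the last of these yields an induced infinite path. Merge each maximal run of consecutive nodes with $q=p'$ into one node. Runs are finite because $>$ is well-founded. A merged node has the incoming edges of its first member and the outgoing edges of its last, so the result is an induced infinite path that serves as $M$. ∎

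## 7 Discussion

The framework and the theorem extended here are due to Dershowitz [2003] and Dershowitz and Kirchner [2006], building on the proof orderings of Bachmair and Dershowitz [1994]. The closest later work is [Bonacina and Dershowitz, 2007]. It distinguishes fairness from a uniform fairness aimed at saturation, a role played here by exhaustiveness. That paper assumes Replacement, motivates it by the need to recognize redundancy locally, and does not consider transfinite derivations. We know of no earlier version of the abstract convergence theorem without Replacement.

Non-monotonic *term* orderings have been studied for particular calculi. Bofill, Godoy, Nieuwenhuis and Rubio [1999] proved ordered paramodulation complete for well-founded orderings with the subterm property, and Bofill and Rubio [2013] added simplification. Condition (W) is the analogue of their hypothesis for proofs.

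Definition 1 adapts a familiar recursion, which also defines the kernel of a well-founded digraph and the perfect model of a locally stratified program [Przymusinski, 1988]. Such programs are known to define non-arithmetical sets [Blair *et al.*, 1995], and Proposition 5 uses the same idea. The word "stable" comes from the stable paths problem of Griffin, Shepherd and Wilfong [2002]. They show that a finite network without a "dispute wheel" has a unique stable routing, which fair executions reach. Condition (W) corresponds to the absence of a dispute wheel. In our setting, infinitely many proofs may compete, assumptions are deleted and rederived, and fairness constrains only critical proofs.

Two limitations remain. Stable proofs are only locally optimal, and need not be the minimal ones when the hypothesis of Proposition 1 fails. Also, we have shown $\omega$-boundedness only to be sufficient for fair derivations of length $\omega$. The exact criterion of Theorem 3 concerns exhaustive derivations, and we do not have its counterpart for fair ones.

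## References

L. Bachmair and N. Dershowitz. Equational inference, canonical proofs, and proof orderings. *Journal of the ACM* 41(2), 1994.

H. A. Blair, V. W. Marek and J. S. Schlipf. The expressiveness of locally stratified programs. *Annals of Mathematics and Artificial Intelligence* 15, 1995.

M. Bofill, G. Godoy, R. Nieuwenhuis and A. Rubio. Paramodulation with non-monotonic orderings. *Proc. 14th IEEE Symposium on Logic in Computer Science*, 1999.

M. Bofill and A. Rubio. Paramodulation with non-monotonic orderings and simplification. *Journal of Automated Reasoning* 50(1):51–98, 2013.

M. P. Bonacina and N. Dershowitz. Abstract canonical inference. *ACM Transactions on Computational Logic* 8(1), 2007. arXiv:cs/0406030.

N. Dershowitz. Ground canonicity. arXiv:cs/0304017, 2003.

N. Dershowitz and C. Kirchner. Abstract canonical presentations. *Theoretical Computer Science* 357, 2006.

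T. G. Griffin, F. B. Shepherd and G. Wilfong. The stable paths problem and interdomain routing. *IEEE/ACM Transactions on Networking* 10(2), 2002.

T. C. Przymusinski. On the declarative semantics of deductive databases and logic programs. In *Foundations of Deductive Databases and Logic Programming*, Morgan Kaufmann, 1988.
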